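# On Linear-Time Approximation Schemes for Linear Storage Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to order file reads on a single-track tape so as to minimize the total weighted response time, assuming constant speed, no turning penalties, and no release times. Cardonha, Cire, and Villa Real proposed a fully polynomial-time approximation scheme whose recursion takes $O(n^5/\epsilon)$ operations for $n$ files. We give a deterministic scheme that takes $\tilde O(n+\min\{n,1/\epsilon\}^3/\sqrt\epsilon)$ arithmetic operations. The hidden factors are polylogarithmic in $1/\epsilon$ and in the ratio of the total weight to the weight of the leftmost requested file. A variant takes $O(\min\{n/\epsilon^8,\ n^4\log^2(1/\epsilon)/\sqrt\epsilon\})$ operations for arbitrary sizes and weights, which is linear in $n$ for every fixed accuracy. Finally, we show that an exponent of $1/\epsilon$ below $1/2$, with polynomial dependence on the input length, would solve Subset Sum with $m$ items and target $T$ in time $\mathrm{poly}(m,\log T)\,T^{1-\Omega(1)}$.

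## 1 Introduction

Archival data is commonly kept on magnetic tape, where the time needed to reach a file depends on what was read before it. The head starts at the right end of the tape, and each file must be read from left to right. For example, take three files of sizes 6, 3, and 1. Reading them in ascending order gives response times 10, 16, and 19, while descending order gives 1, 6, and 18. In general, a good sequence mixes both orders and may nest one rightward pass inside another.

Cardonha, Cire, and Villa Real (2021) study two offline versions of this problem. In the deterministic version (LTS), each file has weight 0 or 1. They solve it in $O(n^4)$ time and analyze a linear-time policy with ratio 3. In the stochastic version (SLTS), the weights are request probabilities, and their Theorem 2 is a fully polynomial-time approximation scheme (FPTAS). That scheme rounds the weights to integers of sum $O(n^2/\epsilon)$, so evaluating its recursion takes $O(n^5/\epsilon)$ operations.

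A track may hold tens of thousands of files, which rules out both the exact algorithm and the FPTAS. To our knowledge, no linear-time algorithm with a ratio below 3 has been published, even for the LTS. We show that every ratio above 1 is attainable in linear time, with arbitrary weights.

*Summary of contributions.* Let $W$ be the total weight, let $w_1>0$ be the weight of the leftmost requested file, and let $\Lambda=\lceil\log_2(2W/(\epsilon w_1))\rceil$. All results concern the model of §3.1, and upper bounds count arithmetic operations and comparisons.

- Theorem 1 computes a $(1+\epsilon)$-approximation with
$$O\big((n+\Lambda M^3/\sqrt\epsilon)\log(\Lambda/\epsilon)\big),\qquad M=\min\{n,\Lambda^2/\epsilon\},$$
operations. If $W/w_1$ is polynomial in $n$, as in every LTS instance, this is both $\tilde O(n+\epsilon^{-7/2})$ and $\tilde O(n^3/\sqrt\epsilon)$. On such instances, near-linear time suffices for the ratio $1+n^{-2/7}$.
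- Theorem 2 removes the dependence on the weights. Its bound is linear in $n$ for fixed $\epsilon$, and it improves on $n^5/\epsilon$ by a factor $\Omega(n)$ for all $n$ and $\epsilon$.
- Theorem 3 shows that the exponent $1/2$ cannot be lowered without a corresponding speedup for Subset Sum. This is a reduction, not an unconditional lower bound.

*Paper structure.* §2 discusses earlier work, and §3 defines the problem. §4 compresses the tape into a small number of cells. §5 presents the approximation schemes, and §6 gives the reduction. §7 concludes. The supporting propositions and lemmas are proved in the appendix.

## 2 Related Work

Cardonha and Villa Real (2016, 2018) describe tape schedules by their rightward passes and prove that reading in descending order is a 3-approximation. They also characterize when a file benefits from a pass of its own. The density thresholds in §4.3 come from that comparison.

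Honoré, Simon, and Suter (2022) and Cardonha et al. (2021) independently obtain exact dynamic programs. For integer weights, the former takes $O(n^3W)$ time and also allows turning penalties, which we do not treat. Our Proposition 1 restates the laminar structure found in these papers, and our recursion follows the skip-or-detour case distinction of Honoré et al. The closest result to ours is the FPTAS of Cardonha et al. Its analysis measures the error against an instance padded with a heavy artificial file. We do not use that analysis, and our guarantees refer to the original instance.

Three general ideas are borrowed. Approximating a convex curve to accuracy $\eta$ with $O(\eta^{-1/2})$ segments is classical (Dudley 1974, Rote 1992). Compressing the value functions of a dynamic program is a standard route to an FPTAS (Halman et al. 2014). Theorem 2 uses shifting (Hochbaum and Maass 1985), which Sitters (2014) applies to latency problems. Our main additions are the compression of the tape in §4 and the allocation of error within the recursion in §5.

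The reduction in §6 produces a perfect square, as is customary for half-product minimization (Badics and Boros 1998). Subset Sum can be solved in randomized time $\tilde O(m+T)$ (Bringmann 2017), and we know of no algorithm with time $\mathrm{poly}(m,\log T)\,T^{1-\Omega(1)}$. Abboud et al. (2019) exclude one under the Strong Exponential Time Hypothesis. We do not invoke that hypothesis, since a refutation of the Exponential Time Hypothesis has been announced (OpenAI 2026).

## 3 The Weighted Linear Tape Sequencing Problem

We state the model in §3.1 and describe its solutions through detours in §3.2.

### 3.1 Problem Description

Files $1,\dots,n$ are stored contiguously on $[0,L]$. File $i$ occupies $[\ell_i,r_i]$ and has size $s_i=r_i-\ell_i>0$ and weight $w_i\ge0$. We assume $w_1>0$, since leading files of weight zero can be read last. Let $d_i=L-\ell_i$.

The head starts at $L$ and moves at unit speed. Under a permutation $\pi$, the response time $R_i$ is the moment at which the reading of $i$ begins:
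$$R_{\pi_1}=d_{\pi_1},\qquad R_{\pi_{t+1}}=R_{\pi_t}+s_{\pi_t}+|r_{\pi_t}-\ell_{\pi_{t+1}}|.$$
The *value* of $\pi$ is $\sum_iw_iR_i$, and $\mathrm{OPT}$ is the minimum value. Weights in $\{0,1\}$ give the LTS. Weights in $[0,1]$ give the SLTS, in which a fixed sequence is evaluated without shortcutting unrequested files.

We write $Q_i=w_1+\dots+w_i$, with $Q_0=0$ and $W=Q_n$. For an accuracy $\epsilon\in(0,1/2]$, define
$$B=\sum_iw_id_i=\sum_iQ_is_i,\qquad \Lambda=\Big\lceil\log_2\frac{2W}{\epsilon w_1}\Big\rceil,\qquad h=\frac{\epsilon Lw_1}{W}.$$
Then $B\le\mathrm{OPT}$ and $hW\le\epsilon B$. Thus, delaying every file by $h$ is affordable.

### 3.2 Detour Plans

**Definition 1 (Plan).** A *detour* is an interval $D=[a,b]$ of files, with length $|D|=r_b-\ell_a$. A *plan* is a set of detours that have distinct first files and include the *root* $[1,n]$. It is *laminar* if any two of its detours are disjoint or nested.

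To execute a plan, the head moves left. When it first reaches the start of a detour, it traverses the detour, reads its unread files, and returns. File $i$ is therefore read by the detour that has the largest first file, denoted $\alpha(i)$, among those containing $i$. The *delay* of $i$ and the *cost* of a plan $\mathcal D$ are
$$\tau_i=\ell_i-\ell_{\alpha(i)}+\sum_{[a,b]\in\mathcal D:\ a>\alpha(i)}(r_b-\ell_a),\qquad C=\sum_iw_i\tau_i.\tag{1}$$
Let $C^*$ be the minimum cost of a plan.

**Proposition 1 (Laminar Plans).** *A plan of cost $C$ yields a sequence of value at most $B+2C$. Moreover, $\mathrm{OPT}=B+2C^*$, and some laminar plan has cost $C^*$. These statements also hold when sizes may be zero.*

Our rounding will lose a little at each level of nesting. The next proposition bounds the number of levels that matter.

**Proposition 2 (Shallow Nesting).** *In a laminar plan of cost $C^*$, each file lies in at most $\Lambda$ non-root detours of length at least $h$.*

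## 4 Compressing the Tape

We group the files into cells in §4.1 and align the detours with the cells in §4.2. A cell cannot simply be treated as one file, because it may mix urgent files with files that should wait. We therefore let some of its files be read individually, and §4.3 limits the number of such choices. Throughout this section, $\epsilon\le1/6$.

### 4.1 Classes and Cells

Let $f_1=1$, and let $f_{t+1}$ be the first file with $Q_{f_{t+1}}\ge2Q_{f_t}$, as long as one exists. The files $f_t$ start at most $\Lambda$ consecutive intervals, called *classes*. Let $f(i)$ be the first file in the class of $i$. Class $t$ has weight less than $2Q_{f_t}$, and so
$$\sum_tQ_{f_t}d_{f_t}=\sum_is_i\sum_{t:\,f_t\le i}Q_{f_t}\le2B,\qquad \sum_iw_id_{f(i)}\le4B.\tag{2}$$

If $n\le\Lambda^2/\epsilon$, each file forms its own *cell*. Otherwise, give file $i$ the load $s_i/d_{f(i)}+w_i/Q_{f(i)}$. Scan each class from left to right, and open a new cell whenever the next file would raise the load of the current cell above
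$$\theta=\epsilon/\Lambda.$$
A class has load less than 3, and two consecutive cells in it have combined load above $\theta$. Hence it has at most $1+6/\theta$ cells.

In both cases, we obtain cells $X_1,\dots,X_N$ with $N=O(M)$, where $M=\min\{n,\Lambda^2/\epsilon\}$. Cell $X_j$ occupies $[x_j,x_{j+1}]$ and has length $t_j$ and weight $v_j$. Put $V_j=v_1+\dots+v_j$. A cell is *compound* if it has at least two files. For each file $i$ of a compound cell $X_j$,
$$t_j\le\theta d_{f(i)},\qquad v_j\le\theta Q_{f(i)}.\tag{3}$$

### 4.2 Coarse Plans

Write $\langle a,b\rangle=X_a\cup\dots\cup X_b$.

**Definition 2 (Coarse Plan).** A *coarse plan* is a pair $(\mathcal A,S)$, where $\mathcal A$ is a laminar plan whose detours are unions of cells, and $S$ is a set of files from compound cells.

Each file of $S$ is meant to receive a single-file detour. Let $I_j$ be the total size of $X_j\cap S$, and let $\omega_j$ be the weight of $X_j\setminus S$. Let $\beta(j)$ be the largest $a$ such that some $\langle a,b\rangle\in\mathcal A$ contains $X_j$. Define
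$$E_j=\sum_{\langle a,b\rangle\in\mathcal A:\ a>j}(x_{b+1}-x_a)+\sum_{k\ge j}I_k.$$
The *coarse delay* of a file $i\in X_j$ and the *coarse cost* are
$$\hat\tau_i=\begin{cases}E_j,&i\in S,\\ x_j-x_{\beta(j)}+E_{\beta(j)},&i\notin S,\end{cases}\qquad \hat C=\sum_iw_i\hat\tau_i.\tag{4}$$

**Proposition 3 (Coarsening).** *Some coarse plan satisfies $\hat C\le(1+\epsilon)C^*+9\epsilon B$.*

### 4.3 Menus

By a *line* we mean an affine function with nonnegative slope and intercept. We use the following form of the classical approximation result cited in §2.

**Lemma 1 (Thinning).** *Let $\phi$ be the pointwise minimum of a finite set $\mathcal L$ of lines. Let $z_0>0$, let $K$ be a positive integer, and let $\eta\in(0,1]$. There is a subset of $O(K/\sqrt\eta)$ lines whose minimum is at most $(1+\eta)\phi$ on $[z_0,2^Kz_0]$. Given the lower envelope of $\mathcal L$, it can be found with $O(|\mathcal L|+K/\sqrt\eta)$ operations.*

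A *menu* for $X_j$ is a family $\mathcal O_j$ of subsets of $X_j$ that includes $\emptyset$. A one-file cell has the menu $\{\emptyset\}$. Given the menus, a coarse plan is *admissible* if $S\cap X_j\in\mathcal O_j$ for all $j$, and $S\cap X_j=\emptyset$ whenever $\beta(j)=j$.

**Proposition 4 (Short Menus).** *With $O((n+M^2)\log(\Lambda/\epsilon))$ operations, one can compute menus of size $O(\Lambda/\sqrt\epsilon)$, together with the pair $(I,\omega)$ of each entry, such that some admissible coarse plan satisfies*
$$(1-3\epsilon)\hat C\le(1+\epsilon)C^*+16\epsilon B.$$
*Each nonempty entry is represented by a threshold on $w_i/s_i$.*

An admissible coarse plan gives the ordinary plan $\mathcal A\cup\{[i,i]:i\in S\}$. Comparing (1) with (4) shows that $\tau_i\le\hat\tau_i+\ell_i-x_j$ for $i\in X_j$. The difference $\ell_i-x_j$ is zero unless $X_j$ is compound. By (2) and (3), the cost of this plan satisfies
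$$C\le\hat C+4\epsilon B.\tag{5}$$

## 5 The Approximation Schemes

We optimize over admissible coarse plans in §5.1 and remove the dependence on the weights in §5.2.

### 5.1 A Recursion over Lower Envelopes

For $a\le b$, consider the admissible coarse plans of the subtape $\langle a,b\rangle$, with root $\langle a,b\rangle$ and the menus above. Each such plan defines the line
$$z\ \mapsto\ zE_a+\sum_{i\in X_{a+1}\cup\dots\cup X_b}w_i\hat\tau_i,$$
where all quantities refer to the subtape. The parameter $z$ is the weight outside $X_{a+1},\dots,X_b$ that must wait for the inner detours. Let $G_{a,b}$ be the minimum of these lines. Files of $X_a$ have coarse delay $E_a$, so the least coarse cost of an admissible plan for the whole tape is $G_{1,N}(v_1)$.

We have $G_{a,a}=0$. For $a<b$, the value $G_{a,b}(z)$ is the minimum of
$$G_{a,b-1}(z+\omega)+\omega(x_b-x_a)+(z+V_b-V_a)I\tag{6}$$
over the entries $(I,\omega)$ of $\mathcal O_b$, and of
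$$G_{a,c-1}(z)+G_{c,b}(z+V_c-V_a)+(z+V_{c-1}-V_a)(x_{b+1}-x_c)\tag{7}$$
over $a<c\le b$.

Indeed, (6) covers the plans in which $X_b$ lies in no non-root detour. Its single-file detours add $I$ to every coarse delay. Its remaining weight $\omega$ also waits for the inner detours on its left and for the distance $x_b-x_a$.

In every other plan, let $\langle c,b\rangle$ be the largest non-root detour containing $X_b$. By laminarity, the plan splits into plans for $\langle a,c-1\rangle$ and $\langle c,b\rangle$. All detours of the second, including its root, delay the weight $z+V_{c-1}-V_a$. Its inner detours also delay $X_c$. This gives (7). Conversely, every combination in (6) or (7) is an admissible plan.

We cannot afford to store these functions exactly. The recursion can have depth $N$, which suggests thinning with accuracy $\epsilon/N$ at every step. However, most splits in (7) are well balanced, and few well-balanced splits can occur along one branch of the recursion. We therefore choose the accuracy according to the smaller side of the split.

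**Theorem 1 (Faster FPTAS).** *For every instance of §3.1 and every $\epsilon\in(0,1/2]$, a deterministic algorithm finds a plan with $B+2C\le(1+\epsilon)\mathrm{OPT}$, and hence a $(1+\epsilon)$-approximate sequence, using*
$$O\big((n+\Lambda M^3/\sqrt\epsilon)\log(\Lambda/\epsilon)\big)$$
*operations, where $M=\min\{n,\Lambda^2/\epsilon\}$.*

*Proof of Theorem 1.* Assume first that $\epsilon\le1/6$, and compute the cells and menus. In increasing order of $b-a$, we construct a set $\mathcal L_{a,b}$ of lines of admissible plans for $\langle a,b\rangle$. Each line stores pointers to the choices that produced it.

For every power of two $u\le N$, we apply Lemma 1 to $\mathcal L_{a,b}$ with $z_0=w_1$, $K=\Lambda$, and $\eta=\epsilon u/N$. The range of accuracy contains $[w_1,W]$, and the resulting set satisfies
$$|\mathcal L^u_{a,b}|=O\big(\Lambda\sqrt{N/(\epsilon u)}\big).\tag{8}$$

The set $\mathcal L_{a,a}$ consists of the zero line. For $a<b$, we form $\mathcal L_{a,b}$ in two steps.

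1. Combine each line of $\mathcal L^1_{a,b-1}$ with each entry of $\mathcal O_b$ according to (6).
2. For each $a<c\le b$, let $u_c$ be the largest power of two not exceeding $\min\{c-a,\,b-c+1\}$. In (7), replace the two functions $G$ by the minima of $\mathcal L^{u_c}_{a,c-1}$ and $\mathcal L^{u_c}_{c,b}$. Add the linear pieces of the resulting concave function.

Merging breakpoints carries out step 2 in time linear in the sizes of the two sets. It produces at most the sum of these sizes in new lines.

*Accuracy.* We claim that
$$\min_{g\in\mathcal L_{a,b}}g(z)\le e^{\epsilon(b-a+1)/N}G_{a,b}(z)\qquad\text{for }w_1\le z\le W-V_b+V_a.\tag{9}$$
This is clear for $a=b$. Let $a<b$ and $k=b-a+1$. If $z$ lies in the stated range, every argument of $G$ in (6) and (7) lies in the range of its own subproblem. All other terms in these expressions are nonnegative and are computed exactly.

By induction, the function used in (6) is accurate within the factor
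$$(1+\epsilon/N)\,e^{\epsilon(k-1)/N}\le e^{\epsilon k/N}.$$
In (7), a side with $k'$ cells satisfies $k'+u_c\le k$. Its function is therefore accurate within the factor
$$(1+\epsilon u_c/N)\,e^{\epsilon k'/N}\le e^{\epsilon k/N}.$$
This proves (9).

Select the line of $\mathcal L_{1,N}$ that is lowest at $z=v_1$. By (9), Proposition 4, and (5), its plan satisfies
$$B+2C\le B+2e^\epsilon\,\frac{(1+\epsilon)C^*+16\epsilon B}{1-3\epsilon}+8\epsilon B\le(1+O(\epsilon))\,\mathrm{OPT}.$$

*Running time.* If $n\le\Lambda^2/\epsilon$, all menus have one entry. Otherwise, they have $O(\Lambda/\sqrt\epsilon)=O(\sqrt M)$ entries. Also, $\sum_cu_c^{-1/2}=O(\sqrt N)$. Thus (8) gives
$$|\mathcal L_{a,b}|=O\Big(\Lambda\sqrt{N/\epsilon}\,\big(|\mathcal O_b|+\sqrt N\big)\Big)=O(\Lambda M/\sqrt\epsilon).$$
Computing the lower envelope and its $O(\log N)$ thinnings costs a further factor $O(\log(\Lambda/\epsilon))$. There are $O(M^2)$ pairs $(a,b)$. The pointers and thresholds give the plan, and bucket sorting the files by $\alpha(i)$ gives the sequence, in $O(n)$ further operations.

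Finally, divide $\epsilon$ by a sufficiently large absolute constant. This gives the ratio $1+\epsilon$ and changes the running time by a constant factor. ∎

### 5.2 Removing the Dependence on the Weights

If the weights span many orders of magnitude, we first cut the tape into segments that can be solved separately.

**Theorem 2 (Linear Time).** *For every instance of §3.1 and every $\epsilon\in(0,1/2]$, a deterministic algorithm finds a $(1+\epsilon)$-approximate sequence using*
$$O\big(\min\{n/\epsilon^8,\ n^4\log^2(1/\epsilon)/\sqrt\epsilon\}\big)$$
*operations.*

*Proof of Theorem 2.* Compute the classes of §4.1 and let $q=\lceil1/\epsilon\rceil$. Choose the residue $r$ modulo $q$ that minimizes $\sum_{t\equiv r}Q_{f_t}d_{f_t}$. This takes $O(n)$ operations, since an unused residue can be chosen when $q>n$. For $t\ge2$, cut the tape before $f_t$ if $t\equiv r\pmod q$ or $Q_{f_t}\ge qQ_{f_t-1}$. Applying (2) to each kind of cut gives
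$$\sum_{\text{segments }[a,b]}Q_{a-1}d_a\le4B/q\le4\epsilon B.\tag{10}$$

Treat each segment $\sigma=[a,b]$ as an instance in which the head starts at $r_b$ and the weight of file $a$ is raised to $Q_a$. Its prefix weights are still the $Q_i$, so $\sum_\sigma B_\sigma=B$. In a plan for $\sigma$, the delay of $a$ is the total length $J_\sigma$ of the non-root detours. The cost of that plan is therefore
$$C_\sigma=\sum_{i\in\sigma}w_i\tau_i^\sigma+Q_{a-1}J_\sigma.$$

Take an optimal plan for the whole tape. For each segment $[a,b]$, keep the detours starting in $[a+1,b]$, truncate them at $b$, and add the root $[a,b]$. By (1), the original delay of $i\in\sigma$ is at least $\tau_i^\sigma$ plus the sum of $J_{\sigma'}$ over the segments $\sigma'$ on its right. Summing with weights gives $\sum_\sigma C_\sigma\le C^*$. Hence $\sum_\sigma\mathrm{OPT}_\sigma\le\mathrm{OPT}$.

Now apply Theorem 1 to each segment. Take the union of the plans, and extend the first root to $[1,n]$. This plan has cost
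$$\sum_{\sigma=[a,b]}\big(C_\sigma+Q_{a-1}(r_b-\ell_a)\big).$$
By (10), its sequence has value at most $(1+\epsilon)\mathrm{OPT}+8\epsilon B\le(1+9\epsilon)\mathrm{OPT}$.

A segment has at most $\min\{n,q\}$ classes. Consecutive classes within it satisfy $Q_{f_{t+1}}<qQ_{f_{t+1}-1}<2qQ_{f_t}$. Its parameter $\Lambda$ is thus at most some $\Lambda'=O(\min\{n,1/\epsilon\}\log(1/\epsilon))$. Summing the bound of Theorem 1 over the segments gives
$$O\big(n\,\Lambda'\min\{n,\Lambda'^2/\epsilon\}^2\,\epsilon^{-1/2}\log(1/\epsilon)\big).$$
This is both $O(n\epsilon^{-15/2}\log^6(1/\epsilon))$ and $O(n^4\epsilon^{-1/2}\log^2(1/\epsilon))$. Replacing $\epsilon$ by $\epsilon/9$ completes the proof. ∎

## 6 The Dependence on the Accuracy

Subset Sum asks whether some subset of the positive integers $a_1,\dots,a_m\le T$ sums to $T$. We encode this question with a relative gap of order $1/T^2$, up to a polynomial in $m$.

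**Theorem 3 (Subset Sum Barrier).** *From a Subset Sum instance, one can construct in polynomial time an SLTS instance with $7m+1$ files of positive integer size, and a number $Z$, with the following property. If the answer is yes, then $\mathrm{OPT}\le Z$. Otherwise, $\mathrm{OPT}\ge(1+\Omega(m^{-12}T^{-2}))Z$.*

*Consequently, if for some $\gamma\in(0,1/2)$ the SLTS has an approximation scheme with time $\epsilon^{-1/2+\gamma}$ times a polynomial in the input length, then Subset Sum can be solved in time $\mathrm{poly}(m,\log T)\,T^{1-2\gamma}$.*

*Proof of Theorem 3.* Let $U=c_1m$ and $H=c_2m^2U$ for sufficiently large integer constants $c_1,c_2$. Until the last paragraph, constants in $O(\cdot)$ do not depend on $c_1,c_2$. Put
$$\delta_g=\frac{a_g}{HT},\qquad u_g=1+\Big(12(g-1)-\frac12\Big)\frac UH\in[1/2,2].$$
The tape begins with a file of size $H$ and weight $H$. Gadgets $g=1,\dots,m$ follow, each with the seven files below. We allow zero sizes for now.

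| File | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Size | $0$ | $1+\delta_g$ | $0$ | $1$ | $1$ | $1$ | $1$ |
| Weight | $U-\kappa_g$ | $u_g$ | $8U+\kappa_g$ | $2$ | $u_g+\delta_g$ | $3U$ | $0$ |

The numbers $\kappa_g=O(1)$ are fixed in Step 3. They do not affect the total weight of a gadget, and $W\le2H$. Two configurations of a gadget will matter:
$$\mathsf X=\{[1,4],[3,3],[6,6]\},\qquad \mathsf Y=\{[1,1],[3,6]\}.$$

*Step 1: optimal plans are tidy.* Call a file *covered* if it lies in a non-root detour. A plan is *tidy* if, in every gadget, files 1, 3, 4, and 6 are covered, file 7 is not, and no file of positive size lies in two non-root detours.

Let $J$ be the total length of the non-root detours, and let $A$ be the weight of the uncovered gadget files. The first file of the tape has delay $J$, and each uncovered gadget file has delay at least $H$. Hence $C\ge H(J+A)$.

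Files 4 and 6 each contribute at least 1 to $J+A$, and files 2 and 5 each contribute at least $1-U/H$. A violation of tidiness raises the resulting lower bound by at least 1. An untidy plan therefore costs at least $4mH+H-2mU$. The plan that uses $\mathsf Y$ everywhere has cost $C_{\mathsf Y}\le4mH+O(m^2U)$. For large $c_2$, every optimal plan is tidy.

*Step 2: only $\mathsf X$ and $\mathsf Y$ are needed.* In a tidy plan, each non-root detour lies within one gadget. For gadget $g$, let $I_g$ be the total length of these detours and $\omega_g$ its uncovered weight. Let $\lambda_g$ be the weight on its left and $\mu_g$ the position of its left end. Its *local delays* are given by (1) when the gadget stands alone, with the root starting at its left end and executed last. Let $F_g$ be their weighted sum. Then
$$C=\sum_g(F_g+\lambda_gI_g+\mu_g\omega_g)+\sum_{g<g'}I_g\omega_{g'}.\tag{11}$$

Suppose that $k$ of files 2 and 5 are covered in gadget $g$. Then $I_g=2+k+O(1/H)$ and $\omega_g=(2-k)u_g+O(1/H)$. Moreover, $\lambda_g=H+12(g-1)U+O(m)$ and $\mu_g=H+O(m)$, so $\lambda_g-\mu_gu_g=U/2+O(m)$. With the other gadgets fixed, (11) becomes
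$$C=\text{constant}+U\psi+O(m),\qquad \psi=\tau_1+8\tau_3+3\tau_6+k/2,$$
where the delays are local.

The detours partition the covered files among $2,4,5,6$ into runs. File 1 waits for all runs starting at 4, 5, or 6. File 3 waits for all runs starting at 5 or 6. File 6 waits for the earlier files of its own run. The table lists the resulting bounds, with slashes separating runs.

| Runs | Lower bound on $(\tau_1,\tau_3,\tau_6)$ | Lower bound on $\psi$ |
|---|---|---|
| 4/6 | $(2,1,0)$ | 10 |
| 24/6 | $(1,1,0)$ | 9.5 |
| 2/4/6 | $(2,1,0)$ | 10.5 |
| 456 | $(3,0,2)$ | 9.5 |
| other partitions of 4, 5, 6 | $(3,1,0)$ | 11.5 |
| 2456 | $(0,0,3)$ | 10 |
| 2/456 | $(3,0,2)$ | 10 |
| other partitions of 2, 4, 5, 6 | $(1,1,0)$ | 10 |

Configurations $\mathsf X$ and $\mathsf Y$ attain the bounds for 24/6 and 456, respectively. For large $c_1$, an optimal plan therefore uses only these two patterns. The pattern determines $I_g$, $\omega_g$, and the local delays of all files other than 1 and 3. Since $\mathsf X$ and $\mathsf Y$ minimize those two delays, we may assume that every gadget uses one of them.

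*Step 3: completing the square.* Let $y_g=1$ if gadget $g$ uses $\mathsf X$, and $y_g=0$ otherwise. Then $I_g=3+\delta_gy_g$ and $\omega_g=u_g+\delta_gy_g$. Direct evaluation gives
$$F_g^{\mathsf X}=9U+u_g+2(2+\delta_g)+(u_g+\delta_g)(5+2\delta_g),\qquad F_g^{\mathsf Y}=9U-3\kappa_g+4u_g+\delta_g.$$
Thus (11) reads $C=C_{\mathsf Y}+\sum_ge_gy_g+\sum_{g<g'}\delta_g\delta_{g'}y_gy_{g'}$, where
$$e_g=F_g^{\mathsf X}-F_g^{\mathsf Y}+\delta_g\Big(\lambda_g+\mu_g+3(g-1)+\sum_{g'>g}u_{g'}\Big).$$
The difference $e_g-3\kappa_g$ is $O(1)$ and does not depend on $\kappa_1,\dots,\kappa_m$. We can therefore define $\kappa_g=O(1)$ by the equation $e_g=\delta_g^2/2-\delta_g/H$. By Proposition 1,
$$\mathrm{OPT}=Z_0+\min_{y\in\{0,1\}^m}\frac{\big(\sum_ga_gy_g-T\big)^2}{H^2T^2},\qquad Z_0=B+2C_{\mathsf Y}-H^{-2}=O(H^2).$$

*Step 4: positive sizes.* Give each zero-size file the size $\zeta=H^{-4}T^{-2}$. Every response time of every sequence changes by $O(m^2\zeta)$. Every value thus changes by $O(m^2H\zeta)$, which is at most $1/(4H^2T^2)$. Put $Z=Z_0+1/(4H^2T^2)$. A yes-instance has $\mathrm{OPT}\le Z$, and a no-instance has $\mathrm{OPT}\ge Z+1/(2H^2T^2)$.

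The relative gap is $\Omega(H^{-4}T^{-2})=\Omega(m^{-12}T^{-2})$. Multiply all sizes by $H^4T^2$, divide all weights by $H$, and scale $Z$ accordingly. Sizes are now integers, weights lie in $[0,1]$, and all numbers have $O(\log(2mT))$ bits. An approximation with $\epsilon$ equal to half the relative gap decides the Subset Sum instance. ∎

## 7 Conclusions

Weighted tape sequencing can be approximated to any fixed accuracy with a linear number of operations. When high accuracy is needed, the dependence on $\epsilon$ can instead be reduced to $\tilde O(\epsilon^{-1/2})$, and a smaller exponent would carry over to Subset Sum. We do not claim that the exponents $7/2$ and $8$ are optimal, and we have not evaluated the schemes numerically. Our compression relies on single-file detours having no fixed overhead, so its extension to turning penalties is left open.

## A Proofs

### A.1 The Weighted Linear Tape Sequencing Problem

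Both proofs use the fact that the expression for $\tau_i$ in (1) does not increase when $\alpha(i)$ increases.

*Proof of Proposition 1.* When a plan is executed, the reading of $i$ begins at time $d_i+2\tau_i$. Keeping the same reading order and moving directly between reads cannot increase these times.

Conversely, take a sequence $\pi$. Let $a_1>\dots>a_k=1$ be the files that are smaller than all their predecessors in $\pi$. They split $\pi$ into phases, with phase $p$ starting at $a_p$. Let $b_p$ be the largest file of phase $p$, and put $D_p=[a_p,b_p]$. Between the starts of phases $p$ and $p+1$, the head travels at least $2|D_p|+\ell_{a_p}-\ell_{a_{p+1}}$. A file $i$ of phase $p$ therefore satisfies
$$R_i\ge d_i+2\Big(\ell_i-\ell_{a_p}+\sum_{p'<p}|D_{p'}|\Big).$$
Extend $D_k$ to the root. In the resulting plan, $\alpha(i)\ge a_p$, so $R_i\ge d_i+2\tau_i$. Hence $\mathrm{OPT}=B+2C^*$.

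If two detours $[a,b]$ and $[a',b']$ satisfy $a<a'\le b<b'$, replace the first by $[a,a'-1]$. This changes no $\alpha(i)$ and increases no length. The total number of files in the detours decreases, so repeating the operation ends with a laminar plan. ∎

*Proof of Proposition 2.* Let $D'=[a',b']$ and $D=[a,b]$ be non-root detours with $D'\subsetneq D$. Replace them by $[a',b]$ and $[a,a'-1]$. No $\alpha(i)$ decreases, and the delays change as follows.

- The delay of each file left of $a$ decreases by $|D'|$.
- The delay of each file in $[a,a'-1]$ increases by at most $r_b-r_{b'}\le|D|-|D'|$.
- Files in $[a',b]$ now have $\alpha(i)\ge a'$. Detours starting right of $a'$ are unchanged, so these delays do not increase.
- By laminarity, a file right of $b$ has $\alpha(i)>b$ or $\alpha(i)<a$. Its delay does not increase.

Optimality gives $Q_{a-1}|D'|\le(Q_{a'-1}-Q_{a-1})(|D|-|D'|)$, which rearranges to
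$$\frac{|D'|}{|D|}+\frac{Q_{a-1}}{Q_{a'-1}}\le1.$$
The product of the two fractions is at most $1/4$. Hence $|D|/Q_{a-1}\ge4|D'|/Q_{a'-1}$.

For non-root detours of length at least $h$, the quantity $|D|/Q_{a-1}$ lies in $[h/W,\,L/w_1]$. A chain of $k$ such detours therefore satisfies $4^{k-1}\le W^2/(\epsilon w_1^2)$, which implies $k\le\Lambda$. ∎

### A.2 Compressing the Tape

*Proof of Proposition 3.* Take a laminar plan of cost $C^*$. Let $D(i)$ be the detour that reads $i$, which is the smallest one containing $i$. The *core* of a detour is the union of the cells that it contains. Let $\mathcal A$ consist of the nonempty cores, keeping only the longest among those with the same first cell. Let $S$ consist of the files $i$ that lie outside the core of $D(i)$. Then $(\mathcal A,S)$ is a coarse plan.

The files of $S$ read by a detour $[a,b]$ lie in the cell of $a$ or the cell of $b$. Call those in the cell of $b$ its *tail*, and the others its *front*. The front, core, and tail are disjoint subsets of the detour. Different detours have disjoint tails, and the root has none.

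Let $\sigma_i$ be the total size of the tails of the detours containing $i$. Each nonempty such tail lies in a compound cell that contains $i$ or lies to its right. By (3), it has size at most $\theta d_{f(i)}$. Proposition 2 bounds the number of these detours that have length at least $h$. The tails of the shorter ones are disjoint subsets of the largest of them. Thus
$$\sigma_i\le\Lambda\theta d_{f(i)}+h=\epsilon d_{f(i)}+h.\tag{12}$$

Fix $i\in X_j$, and let $D(i)=[a,b]$. Attribute each summand of the term $E$ in $\hat\tau_i$ to an original detour $D'$, as its core or as a file of its front or tail. If $D'$ starts right of $a$, its summands total at most $|D'|$, which is also a term of $\tau_i$. Every other $D'$ either lies entirely left of $a$ or contains $D(i)$. We bound the contributions of these detours in two cases.

Suppose that $i\notin S$. Every detour containing $X_j$ contains $D(i)$, so $\beta(j)$ is the first cell of the core of $D(i)$. Hence $x_j-x_{\beta(j)}\le\ell_i-\ell_a$, and detours entirely left of $a$ contribute nothing. If $D'\supseteq D(i)$, its core starts at or before cell $\beta(j)$, and its front lies before that cell. Only its tail can contribute. Therefore
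$$\hat\tau_i\le\tau_i+\sigma_i.$$

Suppose that $i\in S$. Set aside the term $I_j\le\theta d_{f(i)}$. The remaining summands come from cells right of $X_j$. Detours entirely left of $a$ contribute none of them, and neither do the fronts of detours $D'\supseteq D(i)$. If the core of such a $D'$ contributes, then $D'$ contains $i$ and a later cell, but not all of $X_j$. So $D'$ starts in $X_j$, at a file other than its first. Let $P_j$ be the total length of the detours that start in this way. Then
$$\hat\tau_i\le\tau_i+\sigma_i+\theta d_{f(i)}+P_j.$$

If $[a',b']$ is counted in $P_j$, then $v_j\le\theta Q_{a'-1}$ by (3). Every file left of $a'$ waits for this detour in the original plan, so $\sum_jv_jP_j\le\theta C^*$. Summing the delay bounds with weights, and using (2), (12), and $hW\le\epsilon B$, gives
$$\hat C\le(1+\theta)C^*+5\epsilon B+4\theta B\le(1+\epsilon)C^*+9\epsilon B.\qquad∎$$

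*Proof of Lemma 1.* We treat each of the $K$ ranges $[y,2y]$ separately. If $\phi(y)=0$, one line is identically zero and suffices. Otherwise, a line that attains the minimum at some $z\ge y$ has slope at most $\phi(z)/z\le\phi(y)/y$, because all intercepts are nonnegative.

Let $k=\lceil\eta^{-1/2}\rceil$, and partition $[0,\phi(y)/y]$ into $k$ slope ranges of equal width. Cut $[y,2y]$ into $k$ equal parts, and also cut it wherever the slope of $\phi$ changes range. Since $\phi$ is concave, there are at most $2k$ pieces. For each piece, keep its first envelope line. On that piece, this line exceeds $\phi(z)$ by at most
$$\frac yk\cdot\frac{\phi(y)}{ky}\le\eta\phi(y)\le\eta\phi(z).$$
One scan of the envelope handles all $K$ ranges. ∎

*Proof of Proposition 4.* If there are no compound cells, the plan of Proposition 3 is already admissible. Assume otherwise, so that $M=\Lambda^2/\epsilon$.

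*Construction.* Put $\rho_0=w_1/((N+3)L)$ and $\rho_1=W/h$. Then $\log(\rho_1/\rho_0)=O(\Lambda)$. Cover $[\rho_0,\rho_1]$ by a grid of $O(\Lambda/\epsilon)$ values whose consecutive ratios are at most $1+\epsilon$.

A subset of a compound cell $X_j$, with size $I$ and complementary weight $\omega$, defines the line $\rho\mapsto\rho I+\omega$. The minimum over all subsets is $\sum_{i\in X_j}\min\{\rho s_i,w_i\}$. For a grid value $\rho'$, take the subset $\{i\in X_j:w_i\ge\rho's_i\}$. If $\rho'\le\rho\le(1+\epsilon)\rho'$, each file then contributes at most $(1+\epsilon)\min\{\rho s_i,w_i\}$.

Thin these lines by Lemma 1 with $\eta=\epsilon$, and add $\emptyset$. The resulting menu has $O(\Lambda/\sqrt\epsilon)$ entries. It is within the factor $(1+\epsilon)^2\le1+3\epsilon$ of the best subset throughout $[\rho_0,\rho_1]$. To compute the lines, locate each ratio $w_i/s_i$ in the grid by binary search, and take prefix sums within each cell. The total work is $O((n+N\Lambda/\epsilon)\log(\Lambda/\epsilon))$, which is within the stated bound.

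*Guarantee.* Start from the coarse plan of Proposition 3, and process the cells in the order $j=N,\dots,1$. With everything except $S\cap X_j$ fixed, (4) gives $\hat C=\text{constant}+\lambda_jI_j+\mu_j\omega_j$, where
$$\lambda_j=V_j+\sum_{k>j:\ \beta(k)\le j}\omega_k,\qquad \mu_j=x_j-x_{\beta(j)}+E_{\beta(j)}-E_j.$$
Neither coefficient depends on $S\cap X_j$. They satisfy $w_1\le\lambda_j\le W$ and $0\le\mu_j\le(N+2)L$.

One-file cells need no change. If $\beta(j)=j$, then $\mu_j=0$, and we empty $S\cap X_j$ without increasing the cost. Otherwise, choose the best menu entry for $\rho=\lambda_j/(\mu_j+h)$, which lies in $[\rho_0,\rho_1]$.

Let $m_j$ be the minimum of $\lambda_jI+(\mu_j+h)\omega$ over all subsets of $X_j$. The new value of $\lambda_jI_j+\mu_j\omega_j$ is at most $(1+3\epsilon)m_j$. The old value is at least $m_j-hv_j$. Taking the whole cell shows that $m_j\le\lambda_jt_j$. Hence this step increases the cost by at most $hv_j+3\epsilon\lambda_jt_j$.

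The coefficient $\lambda_j$ depends only on choices in cells that have already been processed, so it has its final value. Let $\hat C'$ be the final coarse cost. Each cell lies within one class, so $V_j\le2Q_i$ for all $i\in X_j$. Therefore, in the final plan,
$$\sum_j\lambda_jt_j=\sum_jV_jt_j+\sum_k\omega_k(x_k-x_{\beta(k)})\le2B+\hat C'.$$
The final plan is admissible, and
$$\hat C'\le(1+\epsilon)C^*+9\epsilon B+hW+3\epsilon(2B+\hat C').$$
Since $hW\le\epsilon B$, rearranging proves the claim. ∎
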